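\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ER}{\mathcal{ER}}
\newcommand{\Area}{\mathcal{A}rea}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Short Proof of the Eigenvalue Distribution Theorem for Products of $g$-Toeplitz Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}
Let $T_{n,g}(f)=[\hat f_{r-gs}]_{r,s=0}^{n-1}$ be the $g$-Toeplitz matrix with symbol $f$. A theorem of Ngondiep states that, for $g\geq2$ and bounded symbols satisfying an additional condition, the eigenvalues of $\{T_{n,g}(f_1)T_{n,g}(f_2)\}$ are weakly clustered at zero. We prove this without the additional condition, using a diagonal similarity, a geometric series and the Cauchy--Schwarz inequality. We also give a short proof of the case $g=1$, where, for bounded symbols, the eigenvalues are distributed as $f_1f_2$ provided this product is real-valued or, more generally, in the Tilli class. Finally, we extend the result for $g\geq2$ to integrable symbols, including multivariate and matrix-valued ones.\\

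\noindent{\bf AMS SC: 15A18, 15B05, 47B35}.

\section{Introduction}\label{I}

Let $\T=(-\pi,\pi]$ carry the measure $dm=dx/2\pi$, and let $\hat f_k=\int_\T f(x)e^{-ikx}\,dm$ be the Fourier coefficients of $f\in L^1(\T)$. For a positive integer $g$, the $g$-Toeplitz matrix of order $n$ with symbol $f$ is
\[
T_{n,g}(f)=\big[\hat f_{r-gs}\big]_{r,s=0}^{n-1}.
\]
The choice $g=1$ gives the Toeplitz matrix $T_n(f)$. Larger values of $g$ occur in wavelet analysis, subdivision schemes and multigrid methods; see \cite{nss}. We study the eigenvalues of
\[
A_n=T_{n,g}(f_1)T_{n,g}(f_2)
\]
as $n\to\infty$. Throughout, $h=f_1f_2$, $\theta_1=1$, and $\theta_g=0$ for $g\geq2$.\\

By Szeg\H{o}'s theorem, the eigenvalues of $\{T_n(f)\}$ are distributed as $f$ when $f$ is bounded and real-valued. Tilli \cite{tilli} extended this to bounded symbols whose essential range has empty interior and connected complement. These symbols form the \emph{Tilli class}, which contains all bounded real-valued functions. Products of Toeplitz matrices were treated by Serra-Capizzano, Sesana and Strouse \cite{sss}. For real $h$, the usual argument compares $A_n$ with $T_n(h)$ and then applies Szeg\H{o}'s theorem and a theorem on non-Hermitian perturbations of Hermitian sequences \cite{gs,bs}.\\

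For $g\geq2$, the singular values of $T_{n,g}(f)$ were studied in \cite{nss}. Serra-Capizzano and Sesana \cite{ss} conjectured that the eigenvalues are distributed as zero for symbols in the Wiener class, and Ngondiep \cite{en} treated bounded real-valued symbols. The result that concerns us is the main theorem of Ngondiep's later paper \cite[Theorem 3.3]{main}. It states that, for $f_1,f_2\in L^\infty(\T)$, the sequence $\{A_n\}$ is weakly clustered at $\Area(\ER(\theta_gh))$ and distributed as $\theta_gh$ (the definitions are in Section \ref{II}). Two further assumptions enter. The first, which is automatic for $g=1$, is that the truncated $g$-Toeplitz operator generated by the product of the Fej\'er means of $f_1$ and $f_2$ annihilates $e^{iglx}-e^{ilx}$ for a range of indices $l$. The second is that $h$ is real-valued. This one is absent from the printed statement but is used in its proof, and for $g=1$ the distribution result is false if nothing is assumed on $h$ (Example 1 in Section \ref{V}).

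The argument of \cite{main} compares $A_n$ with $T_{n,g}(h)$ in the trace norm. It passes through eight lemmas and three propositions, the distribution theorem of \cite{en}, and a criterion based on Mergelyan's theorem. We make no such comparison and use no earlier distribution theorem. The contributions are the following.

\begin{description}
\item[(1)] For $g\geq2$, a proof from a single estimate, which needs neither of the two assumptions. The entries of $T_{n,g}(f)$ are concentrated near the line $r=gs$. This line runs below the main diagonal, so a diagonal similarity makes them small.
\item[(2)] For $g=1$ and bounded symbols, a proof of the clustering for every $h$, and of the distribution for $h$ in the Tilli class. One application of dominated convergence replaces the approximation of the symbols and the rank and trace-norm estimates.
\item[(3)] An extension of (1) to integrable symbols. This answers the question raised in \cite[Section 6]{main} and contains the zero distribution conjectured in \cite{ss}.
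\end{description}

The devices we use have precedents. Conjugation by a geometric diagonal matrix is classical for banded Toeplitz matrices \cite{schmidt}, and Cohen and Daubechies \cite{cd} used exponentially weighted Fourier coefficients for the transfer operators of refinement equations with analytic symbols. A fixed exponential weight requires exponential decay of the coefficients. Here the exponent is of order $1/n$, and no smoothness is needed. In (2), the averaging over columns is a form of the F{\o}lner approach to Szeg\H{o}'s theorem \cite{arveson,bedos}, and the final passage from polynomials to continuous test functions is the idea of Tilli \cite{tilli}, also used in \cite{sss,main}.\\

Section \ref{II} collects the definitions and tools, and Section \ref{III} proves the theorem. The remaining sections are not needed for that proof: Section \ref{IV} gives the extension (3), Section \ref{V} three examples, and Section \ref{VI} some closing comments.

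\section{Definitions and tools}\label{II}

For an $n\times n$ matrix $X$, we write $\lambda_j(X)$ for the eigenvalues, repeated according to algebraic multiplicity, $\|X\|$ for the spectral norm, and $\|X\|_2=(\sum_{r,s}|X_{rs}|^2)^{1/2}$ for the Frobenius norm.

\begin{definition}
The essential range $\ER(u)$ of $u\in L^\infty(\T)$ is the compact set of all $z\in\C$ such that $m\{|u-z|<\epsilon\}>0$ for every $\epsilon>0$. For a compact set $K\subset\C$, $\Area(K)$ is the complement of the unbounded connected component of $\C\setminus K$.
\end{definition}

\begin{definition}
Let $X_n$ be of order $n$. The sequence $\{X_n\}$ is weakly clustered at a closed set $S\subset\C$ if
\[
\#\{j:\dist(\lambda_j(X_n),S)\geq\epsilon\}=o(n)\qquad\text{for every }\epsilon>0.
\]
It is distributed as $u$, written $\{X_n\}\sim_\lambda(u,\T)$, if
\[
\lim_{n\to\infty}\frac1n\sum_{j=1}^nF(\lambda_j(X_n))=\int_\T F(u)\,dm
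\]
for every continuous function $F$ on $\C$ with compact support.
\end{definition}

In particular, being weakly clustered at $\{0\}$ is the same as being distributed as $0$. Section \ref{III} uses only one inequality for eigenvalues, a standard consequence of Schur triangularization.

\begin{lemma}\label{schur}
For $n\times n$ matrices $X$ and $Y$, we have $\sum_j|\lambda_j(XY)|\leq\|X\|_2\|Y\|_2$.
\end{lemma}

\begin{proof}
Take an orthonormal basis $v_1,\dots,v_n$ in which $XY$ is triangular. The eigenvalues are the numbers $\langle XYv_j,v_j\rangle=\langle Yv_j,X^*v_j\rangle$. By Cauchy--Schwarz, the sum of their moduli is at most $\sum_j\|Yv_j\|\,\|X^*v_j\|\leq\|Y\|_2\|X\|_2$.
\end{proof}

For $g=1$ only, we also use the classical theorems on polynomial approximation \cite[Theorems 13.7 and 20.5]{rudin}. Let $K\subset\C$ be compact with connected complement. Then every function holomorphic near $K$ is a uniform limit on $K$ of polynomials (Runge). If $K$ also has empty interior, the same holds for every continuous function on $K$ (Mergelyan; for $K\subset\mathbb{R}$ this is the Weierstrass theorem).

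\section{Spectral distribution of the products $\{T_{n,g}(f_1)T_{n,g}(f_2)\}$}\label{III}

\begin{theorem}\label{main}
Let $g$ be a positive integer, $f_1,f_2\in L^\infty(\T)$, $h=f_1f_2$ and $A_n=T_{n,g}(f_1)T_{n,g}(f_2)$.
\begin{description}
\item[(a)] The sequence $\{A_n\}$ is weakly clustered at $\Area(\ER(\theta_gh))$.
\item[(b)] If $g\geq2$, or if $g=1$ and $h$ is in the Tilli class (for instance, real-valued), then $\{A_n\}\sim_\lambda(\theta_gh,\T)$.
\end{description}
\end{theorem}

The cases $g\geq2$ and $g=1$ are independent, and each rests on one proposition.

\begin{proposition}\label{scale}
Let $g\geq2$, $f\in L^2(\T)$, $t>0$ and $D_n=\diag(e^{-tr/(2n)})_{r=0}^{n-1}$. Then
\[
\limsup_{n\to\infty}\frac1n\|D_nT_{n,g}(f)D_n^{-1}\|_2^2\leq\frac{\|f\|_{L^2}^2}{t}.
\]
\end{proposition}

\begin{proof}
The $(r,s)$ entry has squared modulus $e^{t(s-r)/n}|\hat f_{r-gs}|^2$. Group the entries according to $k=r-gs$. For fixed $k$, the integers $s-r=-k-(g-1)s$ are distinct, because $g\geq2$, and none exceeds $\min(|k|,n)$. Summing a geometric series gives
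\begin{equation}\label{key}
\|D_nT_{n,g}(f)D_n^{-1}\|_2^2\leq\frac{1}{1-e^{-t/n}}\sum_{k\in\mathbb{Z}}e^{t\min(|k|/n,\,1)}|\hat f_k|^2 .
\end{equation}
As $n\to\infty$, we have $n(1-e^{-t/n})\to t$. The $k$th term of the series tends to $|\hat f_k|^2$ and is at most $e^t|\hat f_k|^2$, so the series tends to $\|f\|_{L^2}^2$.
\end{proof}

\begin{proposition}\label{moments}
Let $g=1$ and $f_1,f_2\in L^\infty(\T)$. Then $\|A_n\|\leq\|f_1\|_{L^\infty}\|f_2\|_{L^\infty}$ and, for every polynomial $p$,
\[
\frac1n\tr p(A_n)\to\int_\T p(h)\,dm,\qquad \frac1n\|p(A_n)\|_2^2\to\int_\T|p(h)|^2\,dm .
\]
\end{proposition}

\begin{proof}
Let $M_f$ denote multiplication by $f$ on $L^2(\T)$. For $0\leq s<n$, let $P_{n,s}$ be the orthogonal projection onto the span of the functions $e^{i(r-s)x}$, $0\leq r<n$. On this span and in this orthonormal basis, $P_{n,s}M_f$ has matrix $T_n(f)$. Hence $B_{n,s}=P_{n,s}M_{f_1}P_{n,s}M_{f_2}$ has matrix $A_n$, which gives the norm bound. The basis vector of index $s$ is the constant $1$, so column $s$ of $p(A_n)$ lists the coordinates of $u_{n,s}=p(B_{n,s})1$. Therefore
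\[
\frac1n\tr p(A_n)=\int_0^1\langle u_{n,\lfloor ny\rfloor},1\rangle\,dy,\qquad
\frac1n\|p(A_n)\|_2^2=\int_0^1\|u_{n,\lfloor ny\rfloor}\|_{L^2}^2\,dy .
\]
Fix $0<y<1$ and put $s=\lfloor ny\rfloor$. Both $s$ and $n-s$ tend to infinity, so $P_{n,s}\to I$ strongly. Strong convergence of uniformly bounded operators is preserved by sums and products, so $u_{n,s}\to p(M_h)1=p(h)$ in $L^2$. The integrands are uniformly bounded, and dominated convergence gives both limits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{The case $g\geq2$.} The matrix $A_n$ is similar to the product of $D_nT_{n,g}(f_1)D_n^{-1}$ and $D_nT_{n,g}(f_2)D_n^{-1}$. By Lemma \ref{schur} and Proposition \ref{scale},
\[
\limsup_{n\to\infty}\frac1n\sum_j|\lambda_j(A_n)|\leq\frac{\|f_1\|_{L^2}\|f_2\|_{L^2}}{t}\qquad\text{for every }t>0 .
\]
Thus $\sum_j|\lambda_j(A_n)|=o(n)$, and for each $\epsilon>0$ only $o(n)$ eigenvalues have modulus at least $\epsilon$. Since $\theta_gh=0$, this proves (a) and (b).

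\medskip
\emph{The case $g=1$.} Put $K=\ER(h)$ and $S=\Area(K)$. The probability measures $\mu_n=\frac1n\sum_j\delta_{\lambda_j(A_n)}$ are supported in a fixed disc, so every subsequence has a weakly convergent subsequence. Let $\mu$ be any subsequential limit. Proposition \ref{moments}, together with Lemma \ref{schur} for $X=p(A_n)$ and $Y=I$, gives
\begin{equation}\label{mu}
\int p\,d\mu=\int_\T p(h)\,dm,\qquad \int|p|\,d\mu\leq\|p(h)\|_{L^2}\leq\max_K|p|
\end{equation}
for every polynomial $p$.

Let $w\notin S$. The compact set $S\cup\{w\}$ has connected complement. Runge's theorem, applied to the function equal to $0$ near $S$ and to $2$ near $w$, gives a polynomial $p$ with $|p|\leq1$ on $S$ and $|p(w)|>1$. By \eqref{mu}, $\int|p|^k\,d\mu\leq1$ for all $k$, so the neighbourhood $\{|p|>1\}$ of $w$ has $\mu$-measure zero. Hence every limit $\mu$ is supported in $S$. It follows that $\int\dist(z,S)\,d\mu_n\to0$, which proves (a).

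If $h$ is in the Tilli class, then $S=K$ and the polynomials are dense in $C(K)$. The equality in \eqref{mu} then extends to $\int F\,d\mu=\int_\T F(h)\,dm$ for all continuous $F$. This holds for every limit $\mu$, which proves (b).
\end{proof}

\begin{remark}
For $g=1$ and real $h$, which is the setting of \cite{main}, no complex approximation is needed. Lemma \ref{schur} with $X=Y=A_n$ and Proposition \ref{moments} give $\int|z|^2d\mu\leq\int_\T h^2\,dm=\int z^2d\mu$. Taking real parts, we get $\int(\operatorname{Im}z)^2d\mu=0$. So $\mu$ is supported in a real interval and has the same moments as $h$. The Weierstrass theorem now gives (b), and (a) follows.
\end{remark}

\section{Extension to integrable, block and multilevel symbols}\label{IV}

In this section $n$ and $g$ are vectors of $d$ positive integers, $|n|=n_1\cdots n_d$, and $m$ is normalized Lebesgue measure on $\T^d$. Symbols are integrable functions on $\T^d$ whose values are $N\times N$ matrices. We set $T_{n,g}(f)=[\hat f_{r-g\circ s}]_{r,s}$, where $0\leq r_i,s_i<n_i$ and $\circ$ is the componentwise product. This matrix has order $N|n|$, so weak clustering now means $o(|n|)$ outliers. We write $\|X\|_1$ for the trace norm, that is, the sum of the singular values, and $\|f\|_{L^1}=\int\|f(x)\|_1\,dm$. We use the standard inequalities $\|XYZ\|_1\leq\|X\|\,\|Y\|_1\|Z\|$ and $\sum_j|\lambda_j(X)|\leq\|X\|_1$; see \cite{bhatia}.

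The similarity of Section \ref{III} still works as soon as one component of $g$, say the first, exceeds $1$.

\begin{theorem}\label{L1}
Let $g_1\geq2$ and let $f_1,f_2$ be integrable $N\times N$ symbols on $\T^d$. Along any sequence of vectors $n$ with $n_1\to\infty$,
\[
\sum_j\big|\lambda_j\big(T_{n,g}(f_1)T_{n,g}(f_2)\big)\big|^{1/2}=o(|n|).
\]
In particular, $\{T_{n,g}(f_1)T_{n,g}(f_2)\}$ is weakly clustered at zero.
\end{theorem}

\begin{proof}
Write $T(f)=T_{n,g}(f)$. For any vector $b=(b_s)$,
\[
T(f)\,(\diag(b)\otimes I_N)=\int_{\T^d}\big[e^{-ir\cdot x}\,e^{i(g\circ s)\cdot x}\,b_s\big]_{r,s}\otimes f(x)\,dm .
\]
The matrix in brackets has rank at most one and trace norm $|n|^{1/2}\|b\|$, where $\|b\|$ is the Euclidean norm. Hence
\begin{equation}\label{rankone}
\|T(f)\,(\diag(b)\otimes I_N)\|_1\leq|n|^{1/2}\,\|b\|\,\|f\|_{L^1}.
\end{equation}
Fix $t>0$ and let $D=\diag(e^{-ts_1/(2n_1)})_s\otimes I_N$, so that $\|D\|\,\|D^{-1}\|\leq e^{t/2}$. Let $\varphi$ be a trigonometric polynomial with matrix coefficients, and let $\varphi_n$ have the coefficients $e^{-tk_1/(2n_1)}\hat\varphi_k$. If $k=r-g\circ s$, then $r_1-s_1=k_1+(g_1-1)s_1$. Therefore
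\[
DT(f)D^{-1}=T(\varphi_n)D^{g_1-1}+DT(f-\varphi)D^{-1}.
\]
Apply \eqref{rankone} to the first term with $b_s=e^{-t(g_1-1)s_1/(2n_1)}$, and to $T(f-\varphi)$ with $b_s=1$. This gives
\[
\frac{\|DT(f)D^{-1}\|_1}{|n|}\leq\frac{\|\varphi_n\|_{L^1}}{\sqrt{n_1(1-e^{-t/n_1})}}+e^{t/2}\|f-\varphi\|_{L^1}.
\]
Let $n_1\to\infty$, so that $\varphi_n\to\varphi$ uniformly, and then let $\varphi\to f$ in $L^1$. We obtain
\begin{equation}\label{L1bound}
\limsup\frac{\|DT(f)D^{-1}\|_1}{|n|}\leq\frac{\|f\|_{L^1}}{\sqrt t}.
\end{equation}
Now put $X_i=DT(f_i)D^{-1}$ and $W=\left[\begin{smallmatrix}0&X_1\\X_2&0\end{smallmatrix}\right]$. Then $W^2=X_1X_2\oplus X_2X_1$, and both blocks have the same eigenvalues as $T(f_1)T(f_2)$. So
\[
2\sum_j|\lambda_j(T(f_1)T(f_2))|^{1/2}=\sum_j|\lambda_j(W)|\leq\|W\|_1=\|X_1\|_1+\|X_2\|_1 .
\]
Divide by $|n|$, use \eqref{L1bound}, and let $t\to\infty$.
\end{proof}

Taking $d=N=1$ and $f_1=f_2=f$ gives $\sum_j|\lambda_j(T_{n,g}(f))|=o(n)$. Thus $\{T_{n,g}(f)\}\sim_\lambda(0,\T)$ for all $g\geq2$ and all $f\in L^1(\T)$, and in particular for the Wiener symbols of \cite{ss}.

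\section{Some examples}\label{V}

We return to scalar symbols of one variable.\\

$\bullet$ \textbf{Example 1: for $g=1$, part (b) needs a condition on $h$.} Let $f_1(x)=e^{ix}$ and $f_2=1$. Then $A_n$ is nilpotent while $|h|=1$, so $\{A_n\}$ is not distributed as $h$. Part (a) holds, since $\Area(\ER(h))$ is the closed unit disc.\\

$\bullet$ \textbf{Example 2: for $g\geq2$, $A_n$ need not be close to $T_{n,g}(h)$.} Let $f_1=f_2=1$ and $T=T_{n,g}(1)$. This matrix sends the basis vector $e_s$ to $e_{gs}$ if $gs<n$, and to $0$ otherwise. Hence $\|T^2-T\|\leq2$, and $\|(T^2-T)e_s\|\geq1$ for $1\leq s<n/g$. It follows that
\[
\|A_n-T_{n,g}(h)\|_1\geq\tfrac12\|T^2-T\|_2^2\geq\tfrac12\left(\tfrac ng-1\right).
\]
So the $o(n)$ comparison used in \cite{main} is unavailable even for constant symbols, to which Theorem \ref{main} does apply.\\

$\bullet$ \textbf{Example 3: analytic symbols.} Let $g\geq2$, and suppose that $c_i=\sum_ke^{a|k|}|(\hat f_i)_k|^2$ is finite for $i=1,2$ and some $a>0$. Inequality \eqref{key} holds for all $n$ and $t$, so we may take $t=an$. Lemma \ref{schur} then gives
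\[
\sum_j|\lambda_j(A_n)|\leq\frac{\sqrt{c_1c_2}}{1-e^{-a}}\qquad\text{for all }n.
\]
The number of eigenvalues of modulus at least $\epsilon$ is therefore bounded independently of $n$. This accounts for the strong cluster observed for trigonometric polynomials in \cite[Section 5, Test 3]{main}.

\section{Conclusion and further questions}\label{VI}

For $g\geq2$, the theorem of \cite{main} follows from estimate \eqref{key} and Lemma \ref{schur}. The reason is that one diagonal similarity, independent of the symbol, makes both factors small. The same similarity handles integrable, block and multilevel symbols. For $g=1$ and bounded symbols, Lemma \ref{schur}, dominated convergence and polynomial approximation give the clustering, and also the distribution when $h$ is in the Tilli class. For $g\geq2$, the number of eigenvalues of modulus at least $\epsilon$ is $o(n)$ for integrable symbols and bounded for analytic ones. We have not determined its sharp growth for intermediate classes of symbols.

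\end{document}
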